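# Power-Law Degrees Can Close the Computational Gap in the Extended Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far the guarantees of Chaudhuri, Chung and Tsiatas (2012) for the Extended Planted Partition (EPP) model can be improved. With $k$ equal clusters and uniform degrees, their guarantee needs at least about $k$ times more edges than are statistically necessary. A loss of nearly this size is believed to be unavoidable for efficient algorithms.

We construct degree sequences for which nothing is lost. Suppose that $0<q<p\le 1/2$ are fixed, that cluster labels are uniformly random, and that $\ln n\ln\ln n\ll k\le e^{o(\sqrt{\ln n})}$. We give lower bounds, valid for every degree sequence, on the number of edges needed for almost exact and for exact recovery. Sequences built from a power law of exponent 3 attain both bounds, including the leading constants, with an algorithm that runs in time $n^{1+o(1)}$. The algorithm knows the constants of the construction, but not which node has which weight.

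These examples lie below the Kesten–Stigum threshold. We prove that, on them, polynomials of degree $n^{1-\delta}$ in the adjacency matrix have vanishing correlation with the cluster of a typical node.

## 1. Introduction

In the EPP model each node $u$ has a weight $d_u$ and a hidden cluster. Two nodes are joined with probability $pd_ud_v$ if they share a cluster, and with probability $qd_ud_v$ otherwise. Chaudhuri, Chung and Tsiatas (2012) recover the clusters using a degree-corrected Laplacian. For uniform weights, their upper and lower bounds on $p-q$ differ by a factor of about $1/\sqrt{w_{\min}}$, where $w_{\min}$ is the relative size of the smallest cluster.

For $k$ equal clusters and fixed $p,q$, this is a factor of $k$ in the number of edges. Their guarantee needs average degree $\Omega(k^2\ln n)$, whereas the statistical threshold for exact recovery has order $k\ln n$. Later work suggests that most of the gap is inherent. The Kesten–Stigum (KS) threshold lies at average degree $\Theta(k^2)$, and for uniform weights and $k\le n^{1/2-\Omega(1)}$, low-degree polynomials fail below it (Chin et al., 2025).

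We show that general degrees can remove the gap entirely. For fixed $0<q<p\le1/2$, uniformly random labels, and $\ln n\ln\ln n\ll k\le e^{o(\sqrt{\ln n})}$, we prove the following.

- **Almost exact recovery.** No weights and no algorithm can succeed below average degree $2qk\ln k/(p\ln(p/q)-p+q)$. With power-law weights, an $n^{1+o(1)}$-time algorithm succeeds at $1+\epsilon$ times this value.
- **Exact recovery.** No weights and no algorithm can succeed below average degree $qk\ln n/(\sqrt p-\sqrt q)^2$. The same algorithm succeeds at $1+\epsilon$ times this value, on a classical planted partition graph with a vanishing fraction of extra edges.
- **Polynomials cannot do this.** In both examples, polynomials of degree $n^{1-\delta}$ fail on all but $o(n)$ nodes. This holds even if they are given all the weights and the labels of $n^{1-\delta}$ nodes.

The algorithm clusters a few hubs by exhaustive search and then visits the other nodes in order of decreasing degree. If $d_u\propto u^{-1/2}$, then every node has about the same number of neighbors of larger weight. The edges are thus shared evenly among the decisions, and almost none are wasted.

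The main tool for the last result is a recursive bound on the correlation of a polynomial with a label. It must remain useful when many labels are easy to find. We achieve this by repeatedly interpolating between the recursive bound and the trivial one. The method also gives a weaker bound for arbitrary weights (Theorem 7).

The positive results concern particular weights. They give no new algorithm for uniform weights.

## 2. Preliminaries

**Model.** Let $V=[n]$, $d_u\in(0,1]$ and $0<q<p\le1/2$. The labels $\sigma_u$ are independent and uniform in $[k]$, and $V_j=\{u:\sigma_u=j\}$. Given $\sigma$, the edge indicators $Y_{uv}$ are independent with means
$$X_{uv}(\sigma)=d_ud_v\bigl(q+(p-q)\mathbf 1\{\sigma_u=\sigma_v\}\bigr).$$
Errors are counted up to a renaming of the clusters. Except in Theorem 7 and its lemmas, we assume
$$p,q\text{ are fixed},\qquad \frac{k}{\ln n\ln\ln n}\to\infty,\qquad \ln k=o(\sqrt{\ln n}).\tag{A}$$

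**Notation.** "Whp" means with probability $1-o(1)$. For $S\subseteq V$, let $\operatorname{vol}S=\sum_{u\in S}d_u$, and let $\deg_S(u)$ count the neighbors of $u$ in $S$. Put $W_t=\operatorname{vol}[t]$, $W=W_n$, and
$$\Lambda=\frac{W^2}{nk},\qquad I(y)=y\ln\frac yq-y+q,\qquad I=I(p),\qquad J=(\sqrt p-\sqrt q)^2 .$$
When $W\to\infty$, the expected average degree is $(1+o(1))qk\Lambda$.

**Kesten–Stigum Ratio.** Put
$$\gamma=\frac{(p-q)^2}{q(1-q)},\qquad x_u=\frac{\sqrt\gamma\,d_u}{k},\qquad \kappa=\sum_u x_u^2 .$$
The usual KS ratio, whose threshold value is 1, has $\bar q=q+(p-q)/k$ in place of $q(1-q)$. It is at most $\kappa$. The two agree asymptotically when $q\to0$ and $p-q=o(kq)$.

**Graded Weights.** Given constants $a>0$, $b\ge0$ and $M\ge5a$, let
$$h=\tfrac a2k\ln k,\qquad \ell=\lceil M\ln k\rceil,\qquad h_0=k\ell,\qquad d_*=\sqrt{bk\ln n/n}.$$
The *graded weights* are
$$d_u=1\quad(u\le h_0),\qquad\quad d_u=d_*+\sqrt{h/u}\quad(u>h_0).$$
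We call $H=[h_0]$ the *core*. Since $h_0\ge10h$, for large $n$ the weights are nonincreasing and are at most $1/2$ outside the core. Comparison with an integral gives
$$W_t\ge2\sqrt{ht}\quad(t\ge h_0),\qquad \lambda_u:=\frac{d_uW_u}{k}\ge a\ln k\quad(u>h_0),\tag{1}$$
and $W=(1+o(1))(nd_*+2\sqrt{hn})$. There are two cases.

- If $b=0$, then $\Lambda=(2a+o(1))\ln k$. Outside the core, the expected degrees follow a power law of exponent 3.
- If $b>0$, then $\Lambda=(b+o(1))\ln n$. The graph can be obtained from the one with uniform weights $d_*$ by adding a $o(1)$ fraction of edges.

In both cases $\sum_ud_u^2\le h_0+2h\ln n+2nd_*^2$, so
$$\kappa=O(\ln k\,\ln n/k)=o(1).\tag{2}$$

## 3. Algorithm

Algorithm 1 receives the graph with its nodes in arbitrary order. It can compute the sequence $\lambda_r$ from the constants, but it is not told the weight of any node.

> **Algorithm 1: Clustering by Decreasing Degree**
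>
> *Input:* a graph $G$, the numbers $k,p,q,a,b,M$, and constants $p'\in(q,p)$ and $\eta>0$.
>
> 1. Rank the nodes by decreasing degree, and let $r(u)$ be the rank of $u$. Let $\hat H$ consist of the first $h_0$ nodes.
> 2. Let $\ell'=\lfloor(1-\eta)\ell\rfloor$. Call $S\subseteq\hat H$ *dense* if it has $\ell'$ nodes and spans at least $(p-\eta)\binom{\ell'}2$ edges. For each dense $S$, form $\{v\in\hat H:\deg_S(v)\ge(p+q)\ell/2\}$. If exactly $k$ distinct sets arise, call them $C_1,\dots,C_k$. Otherwise halt.
> 3. Visit the other nodes in order of rank. The *voters* of $u$ are the nodes of rank at most $\max\{h_0,(1-\eta)r(u)\}$. Add $u$ to every $C_j$ that contains at least $p'\lambda_{r(u)}$ voters adjacent to $u$.
> 4. Assign each node $u$ a label $j$ that maximizes $\deg_{C_j}(u)$.

The sets built in Step 3 may overlap and may miss nodes. Step 4 turns them into a partition.

The exponent 3 is suggested by the identity $\sum_ud_uW_u=(W^2+\sum_ud_u^2)/2$. The reliability of Step 3 at $u$ is governed by $d_uW_u$. For a given number of edges, the smallest of these terms is largest when they are all about equal, which means $W_t\propto\sqrt t$.

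## 4. Analysis

**Theorem 1 (Main Theorem).** *Assume (A), and fix $a>1/I$ and $b\ge0$. There are positive constants $p',\eta,c,M_0$ such that the following holds whp for the graded weights with any fixed $M\ge M_0$.*

1. *Algorithm 1 runs in time $n^{1+o(1)}$ and misclassifies at most $nk^{-c}$ nodes.*
2. *If $b>1/J$, then it misclassifies no node.*

Thus almost exact recovery is efficient at $I\Lambda=(2+\epsilon)\ln k$, and exact recovery is efficient at $J\Lambda=(1+\epsilon)\ln n$. Theorem 5 shows that neither constant can be lowered by any choice of weights.

For comparison, no value of $\tau$ brings these graphs under Theorem 3 of Chaudhuri et al. (2012). Indeed,
$$\Bigl(\tau+\min_{u\in V_i}\mathbb E\deg(u)\Bigr)\sum_{u\in V_i}\frac{d_u^2}{(\mathbb E\deg(u)+\tau)^2}\le\sum_{u\in V_i}\frac{d_u^2}{\mathbb E\deg(u)}=O(1/k).$$
Their hypothesis therefore requires $\sum_{u\in V_i\cup V_j}d_u^2=\Omega(k\ln n)$ for all $i\ne j$. This forces $\kappa=\Omega(\ln n)$, contrary to (2).

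We choose the constants as follows. Fix $q<p_-<p'<p_+<p$ with $aI(p_-)>1$. Then take $\eta$ sufficiently small in terms of these numbers and $a,b$, and finally take $M_0$ sufficiently large. By the Chernoff bounds there is $c_0>0$ such that, for every sum $Z$ of independent Bernoulli variables and every $\lambda\ge a\ln k$,
$$\begin{aligned}\mathbb EZ\ge(p-10\eta)\lambda&\ \Longrightarrow\ \Pr[Z<p_+\lambda]\le k^{-c_0},\\ \mathbb EZ\le(q+10\eta)\lambda&\ \Longrightarrow\ \Pr[Z\ge p_-\lambda]\le k^{-1-c_0}.\end{aligned}\tag{3}$$

### 4.1. Main Lemmas

The following lemmas, in the setting of Theorem 1, are proved in Appendix A.1.

**Lemma 2 (Ranks).** *Whp $\hat H=H$, and $u/(1+\eta/2)\le r(u)\le(1+\eta/2)u$ for all $u>h_0$.*

**Lemma 3 (Core).** *Whp Step 2 outputs the sets $H\cap V_1,\dots,H\cap V_k$.*

We number the $C_j$ accordingly. The next lemma removes the dependence of Step 3 on the ranking and on the edges at any one node.

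**Lemma 4 (Growth).** *For each $w\in V$ and $j\in[k]$ there are sets $C_j^-\subseteq V_j\setminus\{w\}$ and $C_j^+\subseteq V\setminus\{w\}$, determined by $\sigma$ and $G-w$, such that whp the following hold for all $w$ and $j$.*

1. *After Step 3, $C_j^-\subseteq C_j\setminus\{w\}\subseteq C_j^+$.*
2. *$|\operatorname{vol}V_j-W/k|\le\eta W/k$.*
3. *$\operatorname{vol}\bigl(V_j\setminus(C_j^-\cup\{w\})\bigr)+\operatorname{vol}(C_j^+\setminus V_j)\le\eta W/k$.*

### 4.2. Proof of the Main Theorem

**Proof (of Theorem 1).** Step 2 takes time $\exp(O(\ln^2k))=n^{o(1)}$. The other steps take time $O(n\ln n+k(n+|E|))$, and $|E|=n^{1+o(1)}$ whp.

Fix a node $w$. Let $i=\sigma_w$ and $\lambda=d_wW/k$. By (1) and $W\ge nd_*$, we have $\lambda\ge\max\{a\ln k,\,b\ln n\}$. Condition on $\sigma$ and $G-w$, and suppose that parts 2 and 3 of Lemma 4 hold for $w$. The edges at $w$ are still independent. By (3), except with probability $2k^{-c_0}$,
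$$\deg_{C_i^-}(w)\ge p_+\lambda\qquad\text{and}\qquad\deg_{C_j^+}(w)<p_-\lambda\quad\text{for all }j\ne i.$$
Together with part 1 of Lemma 4, these inequalities imply that $w$ is labelled correctly. Markov's inequality gives the first claim with $c=c_0/2$.

For the second claim, part 1 gives $\deg_{C_i}(w)-\deg_{C_j}(w)\ge Z_1-Z_2$, where
$$Z_1=\deg_{C_i^-\setminus C_j^+}(w),\qquad Z_2=\deg_{C_j^+\setminus C_i^-}(w).$$
These variables are independent. Since $C_i^-\cap C_j^+\subseteq C_j^+\setminus V_j$, we have $\mathbb EZ_1\ge m_1:=(p-10\eta)\lambda$ and $\mathbb EZ_2\le m_2:=(q+10\eta)\lambda$. With $e^\theta=\sqrt{m_1/m_2}$,
$$\Pr[Z_1\le Z_2]\le\mathbb Ee^{\theta(Z_2-Z_1)}\le e^{-(\sqrt{m_1}-\sqrt{m_2})^2}.$$
If $bJ>1$ and $\eta$ is small, this is $n^{-1-\Omega(1)}$. A union bound over the $n^{1+o(1)}$ pairs $(w,j)$ finishes the proof. ∎

## 5. Lower Bounds

The first bound is statistical and applies to all weights, even when they are known.

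**Theorem 5.** *Assume (A), fix $\epsilon\in(0,1)$, and let the weights be arbitrary.*

1. *If $I\Lambda\le2(1-\epsilon)\ln k$, then every estimator misclassifies at least $(\epsilon-o(1))n$ nodes in expectation.*
2. *If $J\Lambda\le(1-\epsilon)\ln n$, then every estimator recovers the partition with probability $o(1)$.*

We next consider polynomial estimators, in the framework of Schramm and Wein (2022). Let $D\ge1$, and let $R_0$ be a set of at most $D$ nodes whose labels are revealed. For $u\notin R_0$ and $v\in R_0$, put $\chi=\mathbf 1\{\sigma_u=\sigma_v\}-1/k$ and
$$\operatorname{Corr}_D(u,v;R_0)=\sup_f\frac{\mathbb E[f\chi]}{\sqrt{\mathbb E[f^2]\,\mathbb E[\chi^2]}}.$$
Here $f$ ranges over polynomials of degree at most $D$ in $Y$. Their coefficients may depend arbitrarily on the weights and on $\sigma_{R_0}$.

**Theorem 6 (Graded weights).** *Assume (A), and fix $a,b,M$ and $\delta>0$. For the graded weights, uniformly over $D\le n^{1-\delta}$ and over $u,v,R_0$,*
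$$\operatorname{Corr}_D(u,v;R_0)^2\le n^{o(1)}\sqrt{D/u}.$$

The bound is $n^{-\Omega(1)}$ for every $u\ge n^{1-\delta/2}$. Since $R_0$ may contain the whole core, the exhaustive search is not what separates Algorithm 1 from polynomials. The separation comes from the repeated voting in Step 3.

**Theorem 7 (Arbitrary weights).** *Let $k\ge2$, $0<q<p\le1/2$ and $0<\epsilon\le1/4$. For any weights with $\kappa\le1-3\epsilon$,*
$$\operatorname{Corr}_D(u,v;R_0)^2\le66\,\epsilon^{-2}k^4\sqrt D\,(24k/\epsilon)^{\lceil\log_2(D\ln2k)\rceil}\,x_u .$$

All but $\sqrt n$ nodes have $x_u\le n^{-1/4}$. Suppose $\epsilon$ is fixed and $\ln k=o(\ln n/\ln\ln n)$. Then the correlation at these nodes vanishes up to degree $n^{c(\epsilon)/\ln k}$, which exceeds every power of $\ln n$.

Theorems 6 and 7 cover the entries of powers, up to order $D$, of the adjacency matrix normalized by the true weights, with any regularization. They do not formally cover normalization by the observed degrees.

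## 6. Related Work

The EPP model is due to Dasgupta et al. (2004), and is also called the degree-corrected block model. Gulikers et al. (2017, 2018) located the KS threshold for two clusters, and Gao et al. (2018) found minimax error rates.

For uniform weights, Banks et al. (2016) studied the statistical threshold with many clusters, and Abbe et al. (2016) found the exact recovery threshold for two. Theorem 5 adapts standard arguments to arbitrary weights. Its role here is to certify that Theorem 1 is tight.

Chen and Xu (2016) conjectured a hard regime for growing $k$. The closest earlier result is that of Chin et al. (2025). For uniform weights, they prove low-degree hardness below the KS threshold when $k\le n^{1/2-\Omega(1)}$, and they cross the threshold efficiently when $k\ge n^{1/2+\Omega(1)}$. With graded weights, Theorem 1 crosses it with polylogarithmically many clusters and reaches the statistical limit. Kanade et al. (2016) cross it when a small fraction of the labels is revealed. Algorithm 1 is given no labels.

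The idea of grading signal strengths so that successive decoding attains capacity comes from coding theory, in particular from sparse superposition codes (Joseph and Barron, 2014). Spatial coupling (Kudekar et al., 2011) achieves a similar effect through geometry. Community recovery in preferential attachment graphs, which also have power-law degrees, is studied by Hajek and Sankagiri (2019) and Wang and Wang (2026).

Our bounds on polynomials start from the orthogonal expansion of Sohn and Wein (2025). Koehler and Mossel (2022) and Huang and Mossel (2025) showed that polynomials can fail on trees where belief propagation succeeds. Our proof shares with the latter an induction that multiplies the degree at each stage, though the inductive step is different. Buhai et al. (2025) and Jia and Vijayaraghavan (2026) give other failures of low-degree predictions, for testing problems.

## References

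E. Abbe, A. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

R. Buhai, J. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.

K. Chaudhuri, F. Chung and A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. *COLT*, 2012.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

A. Dasgupta, J. Hopcroft and F. McSherry. Spectral analysis of random graphs with skewed degree distributions. *FOCS*, 2004.

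C. Gao, Z. Ma, A. Zhang and H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.*, 2018.

L. Gulikers, M. Lelarge and L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.

L. Gulikers, M. Lelarge and L. Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. *Ann. Appl. Probab.*, 2018.

B. Hajek and S. Sankagiri. Community recovery in a preferential attachment graph. *IEEE Trans. Inf. Theory*, 2019.

H. Huang and E. Mossel. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861, 2025.

H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inf. Theory*, 2014.

V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

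F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory*, 2011.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

Y. Wang and J. Wang. Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402, 2026.

## Appendix A.

### A.1. Proofs of the main lemmas

**Proof (of Lemma 2).** Given $\sigma_u$ alone, the edges at $u$ are independent with probabilities $\bar qd_ud_v$. Also $d_uW\ge2h\gg\ln n$. So whp, for all $u$,
$$\deg(u)=\bar qd_uW+O\bigl(\sqrt{d_uW\ln n}\bigr).$$
Core weights equal 1 and the others are at most $1/2$, so $\hat H=H$.

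If $u>h_0$ and $v\ge(1+\eta/2)u$, then $d_u-d_v=\Omega(\sqrt{h/u})$. Since $W\ge\frac12(nd_*+2\sqrt{hn})$, we have $(h/u)W\ge hd_u/2\gg d_u\ln n$. The gap between the two main terms therefore dominates the errors, and $\deg(u)>\deg(v)$. The bounds on $r(u)$ follow. ∎

**Proof (of Lemma 3).** By Lemma 2 it suffices to analyze Step 2 on $H$. Put $H_j=H\cap V_j$. For large $M$, the following hold whp, where means are conditional on $\sigma$.

- Each $|H_j|$ lies in $[(1-\eta)\ell,(1+\eta)\ell]$.
- For each $v\in H$ and each $j$, $\deg_{H_j}(v)$ is within $\eta\ell$ of its mean.
- The number of edges in each $\ell'$-subset of $H$ is within $\eta\binom{\ell'}2$ of its mean.

Indeed, the Chernoff and Hoeffding inequalities bound the total failure probability by
$$O(kh_0)e^{-\Omega(\eta^2\ell)}+2h_0^{\ell'}e^{-\eta^2\ell'(\ell'-1)},$$
and $\ln h_0\le2\ln k$.

On this event every $H_j$ contains a dense set. Conversely, in a dense set $S$, at least a fraction $1-2\eta/(p-q)$ of the pairs lie within a cluster. This fraction is at most $\max_j|S\cap H_j|/\ell'$. Hence $|S\triangle H_j|=O(\eta\ell)$ for some $j$. Then $\deg_S(v)=(p+O(\eta))\ell$ for $v\in H_j$, and $\deg_S(v)=(q+O(\eta))\ell$ for $v\in H\setminus H_j$. For small $\eta$, the set formed from $S$ is exactly $H_j$. ∎

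**Proof (of Lemma 4).** We have $W_t/k\ge M\ln k$ for $t\ge h_0$, and $W_t/k\ge t^{1/6}$ for $t\ge k^3$. For large $M$ it follows that
$$\sum_{t=h_0}^nk(t+1)\exp\Bigl(-\frac{\eta^2W_t}{3k}\Bigr)=o(1).\tag{4}$$
By the Chernoff bound, whp $|\operatorname{vol}(V_j\cap[t])-W_t/k|\le\eta W_t/k$ for all $j$ and all $t\ge h_0$. This includes part 2. Fix such a $\sigma$.

*Construction.* Fix $w$ and $j$. On the core, let both $C_j^-$ and $C_j^+$ equal $(H\cap V_j)\setminus\{w\}$. Go through the nodes $u>h_0$, $u\ne w$, in increasing order of $u$, and write $u^-=\max\{h_0,\lfloor(1-2\eta)u\rfloor\}$.

- Put $u$ in $C_j^-$ if $u\in V_j$ and $u$ has at least $p_+\lambda_u$ neighbors in $C_j^-\cap[u^-]$.
- Put $u$ in $C_j^+$ if $u$ has at least $p_-\lambda_u$ neighbors in $C_j^+\cap[u-1]$.

*Part 1.* Assume the conclusions of Lemmas 2 and 3. Since $(1+\eta/2)^2(1-\eta)<1$ and $1-2\eta\le(1-\eta)^2$, the set of voters of $u$ contains $[u^-]$ and is contained in $[u-1]$. Concavity of $W_t$ and the formula for $d_u$ give $\lambda_{r(u)}=(1+O(\eta))\lambda_u$. Hence
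$$p_-\lambda_u+1\le p'\lambda_{r(u)}\le p_+\lambda_u.$$
Part 1 follows by induction on $u$. The extra 1 accounts for a possible vote by $w$.

*Part 3.* Let $B=(V_j\setminus(C_j^-\cup\{w\}))\cup(C_j^+\setminus V_j)$. Call a time $t\ge h_0$ *bad* if $\operatorname{vol}(B\cap[t])>\eta W_t/k$. This event is determined by the graph on $[t]\setminus\{w\}$.

Suppose that no time before $u$ is bad, and condition on the graph on $[u-1]$. If $u\in V_j$, then the count in the first rule has mean at least
$$pd_u\bigl((1-2\eta)W_{u^-}/k-1\bigr)\ge(p-10\eta)\lambda_u,$$
because $W_{u^-}\ge(1-3\eta)W_u$. If $u\notin V_j$, then the count in the second rule has mean at most $(q(1+\eta)+p\eta)\lambda_u$. By (3), the conditional probability that $u\in B$ is at most $\pi_u$, where $\pi_u=k^{-c_0}$ on $V_j$ and $\pi_u=k^{-1-c_0}$ elsewhere.

Let $\xi_u$ indicate that $u\in B$ and no time before $u$ is bad. Since $d_u\le1$, successive conditioning gives, for $\theta>0$,
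$$\mathbb E\exp\Bigl(\theta\sum_{u\le t}d_u\xi_u\Bigr)\le\exp\Bigl((e^\theta-1)\sum_{u\le t}d_u\pi_u\Bigr),\qquad\sum_{u\le t}d_u\pi_u\le3k^{-c_0}\frac{W_t}k.$$
So, for large $k$, the probability that $t$ is the first bad time is at most
$$(3ek^{-c_0}/\eta)^{\eta W_t/k}\le e^{-W_t/k}.$$
This event is the same for all $w>t$. There are thus at most $k(t+1)$ distinct events at time $t$, and (4) completes the proof. ∎

### A.2. Proof of Theorem 5

In both parts $W\le n^{1/2+o(1)}$.

*Part 1.* Let $T=\{u:d_u>n^{-1/4}\}$, so that $|T|=o(n)$. Given $\sigma_T$, compare the law of $G$ with the product law that is correct inside $T$ and has edge probabilities $qd_ud_v$ elsewhere. A pair not inside $T$ has $d_ud_v\le n^{-1/4}$, and it shares a cluster with probability $1/k$. Moreover $\mathrm{KL}(\mathrm{Ber}(py)\,\|\,\mathrm{Ber}(qy))=Iy+O(y^2)$. The mutual information between $\sigma$ and $G$ is therefore at most
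$$|T|\ln k+(1+o(1))\frac{IW^2}{2k}\le(1-\epsilon+o(1))\,n\ln k.$$
Suppose an estimator makes $\delta n$ errors in expectation. Given its output, $\sigma$ is specified by a renaming, the set of errors, and their true labels. So the conditional entropy of $\sigma$ given $G$ is at most $\ln k!+n\ln2+\delta n\ln k$. Hence $\delta\ge\epsilon-o(1)$.

*Part 2.* Let $T$ now consist of the $\lfloor n^{1-\epsilon/4}\rfloor$ nodes of smallest weight. For $u\in T$ put $\nu_u=d_uW/k$. Since $d_u\le W/(n-|T|)$,
$$d_u\le n^{-1/2+o(1)},\qquad J\nu_u\le(1-\epsilon+o(1))\ln n,\qquad d_u\operatorname{vol}T=o(1).$$
By Hoeffding's inequality, whp every cluster has at least three nodes and has volume within $\sqrt{W\ln n}$ of $W/k$. Fix such a $\sigma$. Then $d_u\operatorname{vol}(V_j\setminus T)=\nu_u+o(1)$ for all $j$ and all $u\in T$.

For $u\in T$, let $i=\sigma_u$, choose a label $j\ne i$, and put $y=\lfloor\sqrt{pq}\,\nu_u\rfloor$. Call $u$ *tied* if it has exactly $y$ neighbors in each of $V_i\setminus T$ and $V_j\setminus T$. A sum of independent Bernoulli variables with probabilities at most $\pi\le1/2$ and mean $\mu\ge y\pi$ equals $y$ with probability at least $e^{-\mu(1+\pi)}(\mu-y\pi)^y/y!$. So $u$ is tied with probability at least
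$$(1-o(1))\,e^{-J\nu_u}\Pr\bigl[\mathrm{Poisson}(\sqrt{pq}\,\nu_u)=y\bigr]^2\ge n^{-1+\epsilon-o(1)}.$$
These events are independent of one another and of the edges inside $T$. By Markov's inequality, whp at least half of $T$ has no neighbor in $T$. Hence whp at least $n^{\epsilon/2}$ tied nodes have no neighbor in $T$.

Move one such node from $V_i$ to $V_j$. The edges contribute a factor of 1 to the likelihood ratio. The non-edges contribute
$$\exp\bigl((p-q)d_u(\operatorname{vol}V_i-\operatorname{vol}V_j)+o(1)\bigr)=1+o(1).$$
Different moves give different partitions, all with the same prior probability. So whp the true partition has posterior probability at most $2n^{-\epsilon/2}$, and no estimator succeeds with probability above $2n^{-\epsilon/2}+o(1)$. ∎

### A.3. A recursive bound on the correlation

Here $k\ge2$, $0<\epsilon\le1/4$ and $\kappa\le1-3\epsilon$. We write $u_0,v_0$ for the two nodes in the definition of $\operatorname{Corr}_D$.

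We may take $f$ to be multilinear. For a set $\alpha$ of node pairs, let $\partial_\alpha f$ be the mixed derivative in the variables $Y_e$, $e\in\alpha$, and put
$$g_\alpha(\sigma)=(\partial_\alpha f)(X(\sigma))\prod_{uv\in\alpha}\sqrt{q(1-q)d_ud_v}.$$
Thus $g_\emptyset=\mathbb E[f\mid\sigma]$, and $g_\alpha=0$ if $|\alpha|>D$. Expand $f$ about $X(\sigma)$. The products $\prod_{e\in\alpha}(Y_e-X_e)$ are orthogonal given $\sigma$, and $X_{uv}(1-X_{uv})\ge q(1-q)d_ud_v$. Therefore
$$\sum_\alpha\mathbb Eg_\alpha^2\le\mathbb Ef^2.\tag{5}$$

Let $\Delta_{i,j}(l)=\mathbf 1\{l=i\}-\mathbf 1\{l=j\}$. Let $\sigma^{u\to i}$ be $\sigma$ with the label of $u$ changed to $i$, and write $uN=\{uv:v\in N\}$. For $u\notin R_0$, Taylor expansion in the variables at $u$ gives
$$g_\alpha(\sigma^{u\to i})=\sum_Ng_{\alpha\cup uN}(\sigma)\prod_{v\in N}k\sqrt{x_ux_v}\;\Delta_{i,\sigma_u}(\sigma_v).\tag{6}$$
Here and below, $N$ ranges over the subsets of $V\setminus\{u\}$ with $uN\cap\alpha=\emptyset$.

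**States.** A *state* is a triple $\mathsf s=(\alpha,S,R)$ with $S\cap R=\emptyset$ and $R\supseteq R_0$. *Expanding* a node $u\in S$ produces, for each nonempty $N$, the child
$$\mathsf s_N=\Bigl(\alpha\cup uN,\ \ (S\setminus\{u\})\,\triangle\,(N\setminus R),\ \ R\cup\{u\}\cup(N\cap S)\Bigr).$$
So new nodes enter $S$, while $u$ and the nodes of $S$ that are met again move to $R$. We consider only descendants of the initial state $\mathsf s_0=(\emptyset,\{u_0\},R_0)$, including $\mathsf s_0$ itself. Those with $|\alpha|\le D$ satisfy $|S|+|R|\le3D$.

Attach to each child the numbers
$$A_N=\min\{|N|,2\}\,k^{2|N\cap S|+|N\cap R|}\prod_{v\in N}\sqrt{x_ux_v},\qquad\omega_N=\epsilon^{|N\cap R|}(1-\epsilon)^{|N\setminus R|}.$$
Define $U(\mathsf s)=0$ if $|\alpha|>D$, and otherwise
$$U(\mathsf s)=\min\Bigl\{(2k)^{|S|},\ \min_{u\in S}\sum_{N\ne\emptyset}\frac{A_N^2}{\omega_N}\,U(\mathsf s_N)\Bigr\}.\tag{7}$$

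**Lemma 8.** $\operatorname{Corr}_D(u_0,v_0;R_0)^2\le U(\mathsf s_0)/(k-1)$.

**Proof.** A *test function* for $\mathsf s$ has the form
$$\phi=\phi_0(\sigma_R)\prod_{v\in S}\Delta_{i_v,j_v}(\sigma_v),$$
where $|\phi_0|\le1$ and the labels $i_v,j_v$ are functions of $\sigma_R$. Let $\Psi(\mathsf s)=k^{|S|}\sup_\phi\mathbb E[\phi g_\alpha]$. Since $\mathbb E\phi^2\le(2/k)^{|S|}$,
$$\Psi(\mathsf s)\le(2k)^{|S|/2}\sqrt{\mathbb Eg_\alpha^2}.\tag{8}$$

For $u\in S$, write $\phi=\psi\,\Delta_{i,j}(\sigma_u)$. Averaging over $\sigma_u$ gives
$$\mathbb E[\phi g_\alpha]=\tfrac1k\,\mathbb E\bigl[\psi\,\bigl(g_\alpha(\sigma^{u\to i})-g_\alpha(\sigma^{u\to j})\bigr)\bigr].$$
Apply (6) to both terms. The contributions of $N=\emptyset$ cancel. For $N=\{v\}$ they combine into one, because $\Delta_{i,\sigma_u}-\Delta_{j,\sigma_u}=\Delta_{i,j}$.

Each resulting product of $\psi$ with $\Delta$'s is a test function for $\mathsf s_N$. Indeed, the factors at nodes of $N\cap(S\cup R)$ are bounded by 1 and depend only on labels in the new set $R$. Collecting the powers of $k$ gives
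$$\Psi(\mathsf s)\le\sum_{N\ne\emptyset}A_N\Psi(\mathsf s_N).\tag{9}$$

Starting at $\mathsf s_0$, stop or expand according to a minimizing choice in (7), and discard states with $|\alpha|>D$. This produces a finite tree. For a leaf $z=(\alpha_z,S_z,R_z)$ at which we stop, let $A_z$ and $\omega_z$ be the products of the $A_N$ and $\omega_N$ along its path. By (8), (9) and the Cauchy–Schwarz inequality,
$$\Psi(\mathsf s_0)^2\le\Bigl(\sum_z\frac{A_z^2}{\omega_z}(2k)^{|S_z|}\Bigr)\Bigl(\sum_z\omega_z\,\mathbb Eg_{\alpha_z}^2\Bigr).\tag{10}$$
The first factor is $U(\mathsf s_0)$.

To bound the second factor, *mark* a pair $uv$ if it is added while expanding $u$ at a state with $v\in R$. We claim that a leaf is determined by its set $\alpha_z$ and the marks. Take two leaves with the same $\alpha_z$, and consider the state where their paths diverge. There a node $u$ is expanded with different sets $N,N'$, and we may assume that some $v$ lies in $N\setminus N'$.

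On the second path, $uv$ must be added later by expanding $v$. By then $u\in R$, so the pair is marked. Since $v$ is expanded later, it was not in $R$ at the divergence. Hence $uv$ is unmarked on the first path, which proves the claim.

Consequently, for every $\alpha$,
$$\sum_{z:\alpha_z=\alpha}\omega_z\le\sum_{\beta\subseteq\alpha}\epsilon^{|\beta|}(1-\epsilon)^{|\alpha\setminus\beta|}=1.$$
By (5), the second factor in (10) is at most $\mathbb Ef^2$.

Finally, $\chi=\frac1k\sum_j\Delta_{\sigma_{v_0},j}(\sigma_{u_0})$ is an average of test functions for $\mathsf s_0$. So $\mathbb E[f\chi]\le\Psi(\mathsf s_0)/k$, while $\mathbb E\chi^2=(k-1)/k^2$. ∎

Put $F(\mu)=\mu+4(e^\mu-1-\mu)$ and $m_0=6\epsilon^{-2}k^4\sqrt D$. For nonnegative numbers $\mu_v$,
$$\sum_{N\ne\emptyset}\min\{|N|,2\}^2\prod_{v\in N}\mu_v\le F\Bigl(\sum_v\mu_v\Bigr).\tag{11}$$
Also $F(\mu)\le\mu+3\mu^2\le4\mu$ for $0\le\mu\le1$. Hence $\min\{2k,F(\mu)\}\le2k\mu$ for all $\mu\ge0$.

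Call a pair $(s,m)$ with $s\ge0$ and $m\ge m_0$ *admissible* if every state satisfies
$$U(\alpha,S,R)\le e^{s(D-|\alpha|)}\prod_{v\in S}\min\{2k,F(x_vm)\}.$$
The next lemma lowers $s$ at the price of raising $m$.

**Lemma 9 (Interpolation).**

1. *The pair $(\ln2k,\,m_0)$ is admissible.*
2. *Let $(s,m)$ be admissible, let $0<\vartheta<1$ and $m'\ge m$, and put*
$$z_v=\min\bigl\{2k,\ F(x_vm'),\ (2k)^{1-\vartheta}F(x_vm)^\vartheta\bigr\}.$$
*If $\sum_vx_vz_v\le(1-\epsilon)^2m'$, then $(\vartheta s,m')$ is admissible.*
3. *If $(s,m)$ is admissible and $sD\le1$, then $\operatorname{Corr}_D(u_0,v_0;R_0)^2\le4e\,x_{u_0}m$.*

**Proof.** Say that a positive vector $(y_v)$ is *$s$-valid* if $U(\alpha,S,R)\le e^{s(D-|\alpha|)}\prod_{v\in S}y_v$ for all states.

*Claim.* Let $s\ge0$, and let $(y_v)$ be $s$-valid with $y_v\ge\min\{1,x_vm_0\}$. Let $m'\ge m_0$ and $z_v=\min\{y_v,F(x_vm')\}$. If $e^{-s}\sum_vx_vz_v\le(1-\epsilon)^2m'$, then $(z_v)$ is $s$-valid.

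We prove the claim by downward induction on $|\alpha|$. It is immediate if $|\alpha|>D$, or if $z_v=y_v$ throughout $S$. Otherwise expand a node $u\in S$ with $z_u=F(x_um')$. By (7), the induction hypothesis and (11),
$$U(\alpha,S,R)\le e^{s(D-|\alpha|)}\,F(x_ue^{-s}Q)\prod_{v\in S\setminus\{u\}}z_v,$$
where
$$Q=\frac1{1-\epsilon}\sum_{v\notin S\cup R}x_vz_v+\frac{k^4}{1-\epsilon}\sum_{v\in S}\frac{x_v}{z_v}+\frac{k^2}\epsilon\sum_{v\in R}x_v.$$
Since $\kappa\le1$, any sum of $x_v$ over at most $3D$ nodes is at most $\sqrt{3D}$. Also $x_v/z_v\le x_v+1/m_0$. The last two terms of $Q$ thus total at most $3k^4\sqrt{3D}/\epsilon\le\epsilon m_0$. Hence $e^{-s}Q\le m'$, and the claim follows.

For part 1, the constant vector $y_v=2k$ is $s$-valid for every $s\ge0$. Apply the claim with $e^s=2k$ and $m'=m_0$. Its hypothesis holds because $z_v\le2kx_vm_0$ and $\kappa\le(1-\epsilon)^2$.

For part 2, take the weighted geometric mean of the admissible bound and the bound $U\le(2k)^{|S|}$. This shows that $y_v=(2k)^{1-\vartheta}\min\{2k,F(x_vm)\}^\vartheta$ is $\vartheta s$-valid. Now apply the claim.

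For part 3, we have $U(\mathsf s_0)\le2ek\,x_{u_0}m$, and Lemma 8 applies. ∎

### A.4. Proofs of Theorems 6 and 7

**Proof (of Theorem 7).** Use part 2 of Lemma 9 with $\vartheta=1/2$ and $m'=Km$, where $K=24k/\epsilon$. Write $\mu=x_vm'$. We check that $z_v\le(1+\epsilon)\mu$.

- If $\mu\le\epsilon/3$, then $z_v\le\mu+3\mu^2\le(1+\epsilon)\mu$.
- If $\epsilon/3<\mu<2k$, then $z_v\le\sqrt{2k\cdot4\mu/K}=\sqrt{\epsilon\mu/3}\le\mu$.
- If $\mu\ge2k$, then $z_v\le2k\le\mu$.

Thus $\sum_vx_vz_v\le(1+\epsilon)\kappa m'\le(1-\epsilon)^2m'$. Start from part 1 and repeat this step $L=\lceil\log_2(D\ln2k)\rceil$ times. We reach an admissible pair $(s,K^Lm_0)$ with $sD\le1$, and part 3 gives the theorem. ∎

**Proof (of Theorem 6).** Take $\epsilon=1/4$, which (2) permits for large $n$. Put $\rho=\gamma h_0/k^2$, so that $\rho k=O(\ln k)$. We have $d_v\le d_*+\sqrt{h_0/v}$ and $\gamma nd_*^2/k^2\le\kappa\le1$. Hence
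$$x_v\le n^{-1/2}+\sqrt{\rho/v}.$$
If $m'\le\sqrt n/2$ and $x_vm'>1$, it follows that $x_v\le2\sqrt{\rho/v}$. So for $y\ge1$ and $m'\le\sqrt n/2$,
$$\sum_{v:\,x_vm'>y}x_v\le\sum_{v<4\rho m'^2/y^2}2\sqrt{\rho/v}\le\frac{8\rho m'}y.\tag{12}$$

Choose a constant $K\ge\max\{1,\,96\rho k/\ln k\}$, and put $\vartheta=4\ln\ln k/\ln2k$. We verify the hypothesis of part 2 of Lemma 9 for $m'=Km\le\sqrt n/2$. Split $\sum_vx_vz_v$ according to $\mu=x_vm'$.

- If $\mu\le1$, then $z_v\le4\mu$. These nodes contribute at most $4\kappa m'=o(m')$.
- If $1<\mu\le\frac K3\ln k$, then $F(\mu/K)\le4k^{1/3}\le\sqrt{2k}$ for large $k$. So $z_v\le(2k)^{1-\vartheta/2}=2k/\ln^2k$. By (12), these nodes contribute at most $16\rho km'/\ln^2k=o(m')$.
- If $\mu>\frac K3\ln k$, then $z_v\le2k$. By (12), these nodes contribute at most $48\rho km'/(K\ln k)\le m'/2$.

For large $n$ the total is at most $\frac9{16}m'$, as required.

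Since $\vartheta\to0$, only $L=\lceil\ln(D\ln2k)/\ln(1/\vartheta)\rceil=o(\ln n)$ steps are needed to bring $s$ from $\ln2k$ down to at most $1/D$. Throughout these steps,
$$m'\le K^Lm_0=n^{o(1)}\sqrt D\le\sqrt n/2,$$
so every step is allowed. The weights are nonincreasing, so $x_{u_0}\le\sqrt{\kappa/u_0}\le u_0^{-1/2}$. Part 3 of Lemma 9 now gives $\operatorname{Corr}_D(u_0,v_0;R_0)^2\le n^{o(1)}\sqrt{D/u_0}$. ∎
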